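# The Efficiency Bound for Conditional Moment Restrictions with Generated Conditioning Variables, and an Estimator That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Production-function and control-function models lead to conditional moment restrictions in which a conditioning variable is an unknown regression function. Yang and Kimoto (2026) proved root-$N$ asymptotic normality of a debiased kernel estimator for such models. We determine the smallest attainable asymptotic variance and construct an estimator that attains it. Because the variance involves the derivative of the instrument, the optimal instrument solves a second-order equation and generally differs from Chamberlain's. The earlier estimator can exceed the bound by an arbitrarily large factor, at all bandwidths simultaneously. Our estimator preserves identification, allows several jointly identifying restrictions, and requires mean-square rather than uniform nuisance rates. Under stated regularity conditions, it is locally asymptotically minimax among all estimators. The lower bound uses a randomized rounding of the first stage that keeps the restriction exact while the conditioning set changes.

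**Keywords:** Conditional Moment Restrictions, Generated Regressor, Semiparametric Efficiency, Optimal Instruments, Double/Debiased Machine Learning

**JEL classification:** C13, C14, C26

## 1 Introduction

Structural parameters are often defined by a conditional moment restriction (CMR) whose conditioning set is itself unknown:
$$
\mathbb E[\rho(W,\theta_0,V)\mid X,V]=0,\qquad V=\eta_0(S)=\mathbb E[T\mid S].\tag{1.1}
$$
Here $X$, $S$ and $T$ are observed components of $W$, the function $\rho$ is known, and $\eta_0$ must be learned from the data. Proxy-variable models of production (Ackerberg, Caves and Frazer, 2015) and control-function models of demand (Petrin and Train, 2010) have this form.

Yang and Kimoto (2026), hereafter YK, construct a double/debiased machine learning (DDML) estimator for (1.1). Their Theorem 1 gives root-$N$ asymptotic normality when the first stage converges uniformly at rate $o_P(N^{-1/4})$ and a product-rate condition holds. Their kernel criterion retains the identifying content of the CMR, as in Domínguez and Lobato (2004) and Escanciano and Terschuur (2026). Kimoto and Otsu (2022) had treated a parametric first stage.

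The limiting variance in YK depends on the kernel, and they minimize it over a finite grid of bandwidths. This leaves two questions. (1) How small can the variance of any estimator be? (2) Can that variance be reached without additional identifying assumptions?

Existing efficiency theory takes the conditioning variables as observed. This is so for the bounds of Chamberlain (1987), Hristache and Patilea (2011) and Ai and Chen (2012). It is also so for the efficient kernel procedures of Bennett and Kallus (2023) and Li, Lu and Song (2026). Ackerberg, Chen, Hahn and Liao (2014) cover a finite list of unconditional moments with a nonparametric first stage. For generated regressors, Hahn and Ridder (2013), Mammen, Rothe and Schienle (2016) and Escanciano and Pérez-Izquierdo (2026) derive the distributions of given estimators. We know of no efficiency bound for (1.1).

We answer both questions. Proposition 1 defines a matrix $\Omega^*$ that is no larger than the variance in YK for any of their kernels. Theorem 1 gives a feasible estimator with asymptotic variance $\Omega^*$ and a consistent variance estimator. Theorem 2 shows that $\Omega^*$ is the exact local asymptotic minimax bound.

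The main difficulty is the lower bound. An arbitrarily small change in $\eta_0$ can change the $\sigma$-field in (1.1), so a score that satisfies the linearized restriction need not come from distributions in the model. Remark 2 shows that the formal calculation can indeed give the wrong answer. We round the first stage at random to a grid of mesh proportional to $N^{-1/2}$ and encode the desired perturbation in the rounding probabilities. After a small correction, the resulting distributions satisfy (1.1) exactly, and their mixture reproduces the least favorable experiment.

Several ingredients are borrowed. The first-stage correction follows Newey (1994) and YK, and cross-fitting follows Chernozhukov et al. (2018). Escanciano (2026) uses a kernel-valued orthogonal score to test restrictions with observed conditioning variables. Regularized optimal weighting is due to Carrasco and Florens (2000), and Domínguez and Lobato (2004) suggest an efficient update of a consistent pilot. Priors that vary over a fine partition are a classical device; see Ritov and Bickel (1990).

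Section 2 illustrates the efficiency loss. Section 3 gives the framework, Section 4 the estimator, and Section 5 the efficiency bound. Section 6 concludes. Proofs are in the appendix.

## 2 Motivating Example

**The model.** Let $X$ and $A$ be uniform on $\{-1,1\}$, let $U$ be uniform on $(0,\pi)$, and let $e_1,e_2$ be standard normal, all independent. Set $S=(X,A,U)$ and
$$
T=U+\sigma_Xe_1,\qquad D=\sqrt2\cos U,\qquad Y=\theta_0D+A+e_2,
$$
where $\sigma_{-1}=1$ and $\sigma_1=\sigma$. Then $V=U$, although the researcher does not know this, and (1.1) holds with $\rho=Y-\theta D$.

By (4.1) below, a debiased estimator with instrument $h(X,V)$ has asymptotic variance
$$
\mathbb E[2h^2+\sigma_X^2(\partial_vh)^2]\big/(\mathbb E[hD])^2.
$$
Let $h^*(x,v)=\sqrt2\cos v/(2+\sigma_x^2)$. Integration by parts gives $\mathbb E[2hh^*+\sigma_X^2\,\partial_vh\,\partial_vh^*]=\mathbb E[hD]$. By the Cauchy–Schwarz inequality, the smallest variance is
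$$
\Omega^*=\Big(\frac16+\frac1{4+2\sigma^2}\Big)^{-1}<6.
$$

**An unbounded loss.** The estimator of YK corresponds to the instrument $z\mapsto\mathbb E[DK(z,(X,V))]$. For a radial kernel of any bandwidth, this instrument is the same at $x=1$ and $x=-1$. So is Chamberlain's instrument, because the residual is homoskedastic given $(X,V)$.

For such instruments, the argument above with $\sigma_X^2$ replaced by its mean gives a variance of at least $(5+\sigma^2)/2$. The ratio to $\Omega^*$ diverges as $\sigma\to\infty$. The entire loss comes from generating the conditioning variable.

## 3 Econometric framework

### Basic Notation

The true law is $P_0$, and $\mathbb E$ without a subscript refers to it. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert-space or operator norm, and $\|\cdot\|_2$ for the $L^2(P_0)$ norm. The symbol $\top$ denotes a transpose or an adjoint. Positive constants $c$ and $C$ may change between lines.

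### 3.1 Data and conditional moment restrictions

We observe $N$ independent copies of a Euclidean random vector $W$. Its subvectors $X$, $S$ and $T\in\mathbb R^{d_V}$ may overlap. The residual $\rho$ takes values in $\mathbb R^{d_\rho}$, and $\theta\in\Theta\subset\mathbb R^{d_\theta}$.

Let $\rho_0$, $\rho_\theta$ and $\rho_v$ be the residual and its Jacobians at $(\theta_0,V)$. Put
$$
\varepsilon=T-V,\quad Z=(X,V),\quad R=(X,S),\quad \mu=\mathbb E[\rho_0\mid R],\quad g=\mathbb E[\rho_\theta\mid Z].
$$
The CMR says that $\mathbb E[\mu\mid Z]=0$. It does not say that $\mu=0$.

### 3.2 Assumptions

**Assumption 1 (First stage and restriction).**

(a) The nuisance space $\mathcal H$ consists of the measurable $\eta$ with $\eta(s)\in\mathcal V(s)$. Each $\mathcal V(s)$ is open and convex and contains a ball of fixed radius around $\eta_0(s)$. Also, $\mathbb E[|\varepsilon|^2\mid S]\le C$.

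(b) $\Theta$ is compact and convex, $\theta_0\in\operatorname{int}(\Theta)$ is the only solution of (1.1), and $\mathbb E[g^\top g]$ is nonsingular.

(c) $\rho(W,\cdot,\cdot)$ is twice continuously differentiable on $\Theta\times\mathcal V(S)$. There, $\rho$ and its derivatives up to order two are bounded by $B=B(W)\ge1$, with $\mathbb EB^2<\infty$.

The components of $\rho$ need only identify $\theta_0$ jointly. Corollary 1 of YK requires each component to do so.

### 3.3 Identification-preserving kernel

**Assumption 2 (Kernel).** $K(z,z')=\int e^{i\omega^\top(z-z')}\Lambda(d\omega)$, where $\Lambda$ is a symmetric probability measure with full support and finite fourth moment.

Every Gaussian kernel qualifies. Let $\mathbb H$ be the $d_\rho$-fold product of the reproducing kernel Hilbert space of $K$, so that $\langle h,yK(z,\cdot)\rangle=h(z)^\top y$. The map $z\mapsto K(z,\cdot)$ is bounded and has two bounded continuous derivatives. For an integrable random vector $y$,
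$$
\|\mathbb E[yK(Z,\cdot)]\|^2=\int\big|\mathbb E[ye^{i\omega^\top Z}]\big|^2\Lambda(d\omega).\tag{3.1}
$$
This vanishes if and only if $\mathbb E[y\mid Z]=0$.

Define
$$
m(W,\theta,v)=\rho(W,\theta,v)K((X,v),\cdot)\in\mathbb H,\qquad G=\mathbb E[\partial_\theta m(W,\theta_0,V)].
$$
The function $m$ and its derivatives up to order two are bounded by $CB$. By (3.1), the operator $G:\mathbb R^{d_\theta}\to\mathbb H$ is injective, and $\mathbb E\,m(W,\theta,V)$ vanishes only at $\theta_0$. Compactness then gives
$$
\|\mathbb E\,m(W,\theta,V)\|\ge c|\theta-\theta_0|,\qquad\theta\in\Theta.\tag{3.2}
$$

## 4 Efficient DDML estimator and its large-sample properties

### 4.1 Orthogonal scores and the optimal instrument

Let $\mathcal C$ be the set of bounded measurable functions $h(x,v)\in\mathbb R^{d_\rho}$ with two bounded derivatives in $v$ that are continuous in $v$. It contains $\mathbb H$. For $h\in\mathcal C$ with $v$-Jacobian $h_v$, define
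$$
\delta_h=\mathbb E[\rho_v^\top h(Z)+h_v(Z)^\top\rho_0\mid S],\qquad
\psi_h=h(Z)^\top\rho_0+\delta_h^\top\varepsilon,\qquad
G_h=\mathbb E[h(Z)^\top\rho_\theta].\tag{4.1}
$$
Thus $\psi_h$ is the Neyman-orthogonal score for the instrument $h$.

For $H=(h_1,\dots,h_{d_\theta})\in\mathcal C^{d_\theta}$, stack these objects into a vector $\psi_H$ and a square matrix $G_H$. Call $H$ *normalized* if $G_H=I$. We identify $H\in\mathbb H^{d_\theta}$ with an operator from $\mathbb R^{d_\theta}$ to $\mathbb H$, so that $G_H=H^\top G$. For example, $H_0=G(G^\top G)^{-1}$ is normalized.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $\varphi^*$ be the element of smallest norm in the $L^2$ closure of $\{-\psi_H:H\text{ normalized}\}$, and let $\Omega^*=\mathbb E[\varphi^*\varphi^{*\top}]$.*

*(i) For every $h\in\mathcal C$ and every normalized $H$,*
$$
\mathbb E[\psi_h\varphi^{*\top}]=-G_h\Omega^*,\qquad
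\operatorname{Var}(\psi_H)=\Omega^*+\operatorname{Var}(\psi_H+\varphi^*).\tag{4.2}
$$

*(ii) The closure is unchanged if $H$ is restricted to $\mathbb H^{d_\theta}$.*

**Proof.** See Appendix A.1.

The matrix $\Omega^*$ does not depend on $K$. To compare it with YK, take scalar $\rho$, any kernel $K$ that they allow, and $H(z)=\mathbb E[\rho_\theta K(z,Z)]$. The first Hoeffding projection of their score is $\psi_H$, and their Jacobian is $2G_H$. Their limiting variance is therefore $G_H^{-1}\operatorname{Var}(\psi_H)G_H^{-\top}$, which is at least $\Omega^*$ by (4.2). The same inequality covers their selected-bandwidth and minimum-distance estimators.

**Remark 1 (The optimal instrument).** Suppose that $\rho$ and $\theta$ are scalar, $X$ is a subvector of $S$, and $V$ has conditional density $f$ given $X$. With $\tilde\rho=\rho_0+\mathbb E[\rho_v\mid S]\varepsilon$, put
$$
A_0=\mathbb E[\tilde\rho^2\mid Z],\qquad A_1=\mathbb E[\mu\tilde\rho\varepsilon\mid Z],\qquad A_2=\mathbb E[\mu^2\varepsilon\varepsilon^\top\mid Z].
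$$
An instrument $h$ is optimal if $\mathbb E[\psi_{h'}\psi_h]=G_{h'}$ for all $h'\in\mathcal C$. This is the weak form of
$$
A_0h+A_1^\top\nabla_vh-f^{-1}\operatorname{div}_v\{f(A_2\nabla_vh+A_1h)\}=g.
$$
When $\mu=0$, the equation reduces to the Chamberlain-type formula $h=g/A_0$. Our estimator does not require a smooth solution to exist.

### 4.2 The estimator

Let $\Delta_0(S)=\mathbb E[\partial_vm(W,\theta_0,V)\mid S]$, an operator from $\mathbb R^{d_V}$ to $\mathbb H$. Define
$$
\Psi=m(W,\theta_0,V)+\Delta_0(S)\varepsilon,\qquad\Sigma=\mathbb E[\Psi\otimes\Psi].
$$
Then $\Delta_0^\top h=\delta_h$ and $\langle h,\Psi\rangle=\psi_h$ for every $h\in\mathbb H$.

**Definition 1 (Efficient DDML estimator).**

1. Split the sample into a fixed number $L\ge2$ of folds, each of size $N/L+O(1)$. For each fold $\ell$, fit $\hat\eta_\ell$ and $\hat\Delta_\ell$ on the other folds.
2. For $i$ in fold $\ell$, set
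$$
\hat\Psi_i(\theta)=m(W_i,\theta,\hat\eta_\ell(S_i))+\hat\Delta_\ell(S_i)\{T_i-\hat\eta_\ell(S_i)\},\qquad
\bar\Psi(\theta)=\frac1N\sum_i\hat\Psi_i(\theta).
$$
3. Let $\tilde\theta$ minimize $\|\bar\Psi(\theta)\|^2$ over $\Theta$. Put $\hat G=\partial_\theta\bar\Psi(\tilde\theta)$ and $\hat\Sigma=N^{-1}\sum_i\hat\Psi_i(\tilde\theta)\otimes\hat\Psi_i(\tilde\theta)$.
4. For a penalty $\lambda_N>0$, set
$$
\hat\Omega=\{\hat G^\top(\hat\Sigma+\lambda_N)^{-1}\hat G\}^{-1},\qquad
\hat\theta=\tilde\theta-\hat\Omega\,\hat G^\top(\hat\Sigma+\lambda_N)^{-1}\bar\Psi(\tilde\theta).
$$

One may obtain $\hat\Delta_\ell$ by applying a linear smoother in $S$ to plug-in values of $\partial_vm$. If $X$ is a subvector of $S$, two ordinary regressions suffice, because
$$
\Delta_0(S)^\top h=\mathbb E[\rho_v\mid S]^\top h(X,\eta_0(S))+h_v(X,\eta_0(S))^\top\mu.\tag{4.3}
$$
In either case, every inner product is a finite sum of values and derivatives of $K$. The Woodbury identity reduces step 4 to an $N\times N$ linear system.

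### 4.3 Large-sample properties

**Assumption 3 (Convergence rates).** For each $\ell$, $\Pr(\hat\eta_\ell\in\mathcal H)\to1$ and
$$
\|B\cdot(\hat\eta_\ell-\eta_0)(S)\|_2=O_P(a_N),\qquad\|(\hat\Delta_\ell-\Delta_0)(S)\|_2=O_P(b_N),
$$
where $a_N\ge N^{-1/2}$ and $\sqrt N\,a_N(a_N+b_N)\to0$.

The first norm is at most a constant times the uniform norm used by YK. It is equivalent to the ordinary mean-square norm when $\mathbb E[B^2\mid S]$ is bounded.

The second rate is also in mean square. However, it concerns the whole correction $\Delta_0$, as in Escanciano (2026), whereas YK estimate only $G^\top\Delta_0$. The two sets of conditions are therefore not nested. Under (4.3), one can take $b_N$ to be $a_N$ plus the mean-square rates of the two regressions.

Let $r_N\to0$ be any sequence such that
$$
r_N\ge\sqrt N\,a_N(a_N+b_N),\qquad\Big\|\frac1N\sum_i\Psi_i\otimes\Psi_i-\Sigma\Big\|=O_P(r_N).
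$$
Such a sequence exists by the law of large numbers. If $\mathbb E\|\Psi\|^4<\infty$, the first requirement implies the second.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) $\sqrt N(\tilde\theta-\theta_0)=-N^{-1/2}\sum_i\psi_{H_0}(W_i)+o_P(1)$.*

*(ii) If $\lambda_N\to0$ and $r_N=o(\lambda_N^{3/2})$, then*
$$
\sqrt N(\hat\theta-\theta_0)=\frac1{\sqrt N}\sum_i\varphi^*(W_i)+o_P(1)\overset d\longrightarrow\mathcal N(0,\Omega^*),\qquad\hat\Omega\overset p\longrightarrow\Omega^*.
$$

**Proof.** See Appendix A.2.

For scalar $\rho$, the pilot $\tilde\theta$ already has the limiting distribution in Theorem 1 of YK. It is a global minimizer, so their sufficiently small search radius is not needed. In part (ii), $\lambda_N=1/\log N$ is admissible whenever $r_N$ decays at some polynomial rate.

## 5 The efficiency bound

Proposition 1 compares estimators built from smooth instruments. We now compare all estimators.

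Let $T^\circ$ collect the coordinates of $T$ that are not functions of $R$; it may be empty. Let $\zeta$ stack $\rho_0$ and $T^\circ-\mathbb E[T^\circ\mid R]$.

**Assumption 4 (Nondegeneracy).** Almost surely:

(a) The conditional law of $S$ given $X$ has no atoms.

(b) $\mathbb E[B^4+|\zeta|^4\mid R]\le C$, $\ \mathbb E[|\varepsilon|^4\mid S]\le C$, and $\operatorname{Var}(T\mid S)\ge cI$.

(c) $\mathbb E[(e^\top\zeta)_+\mid R]\ge c_0>0$ for every unit vector $e$.

Part (a) holds if some first-stage regressor is continuously distributed given $X$. Part (c) says that the errors can take either sign. It holds, for instance, if $\zeta$ is conditionally Gaussian with bounded mean and covariance bounded away from singularity.

We also need the least favorable first-stage perturbation to be a limit of bounded ones. Let $\mathcal A$ be the set of square-integrable $a(S)\in\mathbb R^{d_V}$ for which some square-integrable function $\mathcal Da$ of $Z$ satisfies
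$$
\mathbb E[\mu^\top h_v(Z)a(S)]=\mathbb E[h(Z)^\top\mathcal Da]\qquad\text{for all }h\in\mathcal C.
$$
Appendix A.3 shows that the columns of $\mathbb E[\varepsilon\varphi^{*\top}\mid S]$ belong to $\mathcal A$.

**Assumption 5 (Bounded approximation).** For each such column $a$, there are bounded $a^{(n)}\in\mathcal A$ with $\|a^{(n)}-a\|_2+\|\mathcal Da^{(n)}-\mathcal Da\|_2\to0$.

**Lemma 1.** *Under Assumptions 1, 2 and 4, any one of the following implies Assumption 5.*

*(a) $\mathbb E[|\varphi^*|^2\mid S]$ is bounded. This holds if an optimal instrument exists in $\mathcal C^{d_\theta}$.*

*(b) $\mu=0$.*

*(c) $X$ is a subvector of $S$ and $\mathbb E[\mu\mu^\top\mid Z]\ge cI$. Given $X$, the vector $V$ has a density that is within fixed positive factors of a bounded quasi-concave function.*

*(d) Up to a bimeasurable change of coordinates, $S=(U,V)$. The density $f$ of $V$ given $(X,U)$ is bounded away from zero and infinity on a fixed bounded open convex set and vanishes elsewhere. On that set, $v\mapsto\mu f$ is Lipschitz, uniformly in $(x,u)$.*

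**Proof.** See Appendix A.4.

Case (a) covers Section 2. Case (c) includes all log-concave conditional densities and places no smoothness condition on $\eta_0$ or $\mu$. Case (d) allows $X$ to contain $T$, as in control-function models.

Let $\mathcal P_N(M)$ be the set of laws $P\ll P_0$ such that:

- $\|dP/dP_0-1\|_2\le M/\sqrt N$;
- the regression $\eta_P(S)=\mathbb E_P[T\mid S]$ belongs to $\mathcal H$;
- (1.1) holds under $P$, with first stage $\eta_P$, at some $\theta(P)\in\Theta$.

For large $N$, the value $\theta(P)$ is unique (Lemma A.3). A loss $\mathcal L\ge0$ is *bowl-shaped* if its sublevel sets are convex and symmetric.

**Theorem 2.** *Suppose Assumptions 1, 2, 4 and 5 hold. Then $\Omega^*$ is nonsingular, and the following statements hold.*

*(i) For every sequence of estimators $\check\theta_N$ and every bowl-shaped loss,*
$$
\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{P\in\mathcal P_N(M)}\mathbb E_P\,\mathcal L\big(\sqrt N\{\check\theta_N-\theta(P)\}\big)\ \ge\ \int\mathcal L\,d\mathcal N(0,\Omega^*).
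$$

*(ii) Suppose the conditions of Theorem 1(ii) also hold at $P_0$. For every $M$ and every sequence $P_N\in\mathcal P_N(M)$, under $P_N$,*
$$
\sqrt N\{\hat\theta-\theta(P_N)\}\overset d\longrightarrow\mathcal N(0,\Omega^*),\qquad\hat\Omega\overset p\longrightarrow\Omega^*.
$$
*In particular, $\hat\theta$ attains the bound in (i) for every bounded continuous bowl-shaped loss.*

**Proof.** See Appendix A.3.

Part (ii) also makes Wald confidence sets uniformly valid over these neighborhoods. Part (i) concerns the model with no smoothness restriction on the first stage. Its alternatives satisfy $\|\eta_P-\eta_0\|_\infty=O(N^{-1/2})$, but $\eta_P$ takes values in a grid. We make no claim for a model that imposes smoothness on $\eta_P$.

**Remark 2 (Assumption 4(a) cannot be dropped).** Let $S$ be uniform on $\{1,2,3\}$, with no $X$. With $e_1,e_2$ as in Section 2, let
$$
T=e_1,\qquad Y=\theta_0+\mu(S)+w(S)e_1+e_2,\qquad\rho=Y-\theta,
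$$
where $\mu=(1,1,-2)$ and $w=(1,-1,0)$. Then $V=0$ and $\psi_h=h(0)\rho_0+h'(0)\mu e_1$. Since $\mathbb E[\mu w]=0$, we get $\Omega^*=\operatorname{Var}(Y)=11/3$.

For large $N$, every law in $\mathcal P_N(M)$ has constant $\eta_P$. Otherwise some single point would be a level set, and the CMR would fail there because $\mu$ never vanishes. Hence $\bar Y-(\bar T_1-\bar T_2)/3$, where $\bar T_s$ is the mean of $T$ in group $s$, is valid throughout $\mathcal P_N(M)$. Its asymptotic variance is $3<\Omega^*$. Thus the limit of the bounds for finitely many smooth instruments is not always the bound for (1.1).

## 6 Conclusion

When a conditioning variable is generated, first-stage noise enters through the slope of the instrument. Neither bandwidth selection nor Chamberlain's formula accounts fully for this effect, and the resulting loss can be arbitrarily large. One weighted update of an identification-preserving pilot removes the loss. Under the conditions of Theorem 2, no estimator has a smaller local asymptotic minimax risk.

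## A Proofs of the main results

Theorem 2 rests on three lemmas, proved in Appendices A.5–A.7. They hold under Assumptions 1, 2 and 4. Throughout, $t=N^{-1/2}$.

**Lemma A.1.** *(i) There are bounded random vectors $\xi_T(W)$ and $\xi_\rho(W)$ with*
$$
\mathbb E[\xi_T\mid S]=0,\qquad\mathbb E[\varepsilon\xi_T^\top\mid S]=I,
$$
$$
\mathbb E[\xi_\rho\mid R]=0,\qquad\mathbb E[\varepsilon\xi_\rho^\top\mid R]=0,\qquad\mathbb E[\rho_0\xi_\rho^\top\mid R]=I.
$$

*(ii) If $\mathbb E[|\tilde\zeta-\zeta|\mid R]\le c_0/2$, there is $\omega(W)$ with $0<\omega\le C$, $\mathbb E[\omega\mid R]=1$ and $\mathbb E[\omega\tilde\zeta\mid R]=0$. The constant does not depend on $\tilde\zeta$.*

Call a mean-zero $u\in L^2(P_0)$ a *formal score for* $\gamma\in\mathbb R^{d_\theta}$ if $\mathbb E[\psi_hu]=-G_h\gamma$ for all $h\in\mathcal C$. Set
$$
a=\mathbb E[\varepsilon u\mid S],\qquad y=\mathbb E[\rho_0u+\rho_va+\rho_\theta\gamma\mid R].
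$$
Both are square integrable by Assumption 4(b). By iterated expectations, the defining property is equivalent to
$$
\mathbb E[h(Z)^\top y+\mu^\top h_v(Z)a]=0\qquad\text{for all }h\in\mathcal C.\tag{A.1}
$$

**Lemma A.2.** *Let $u$ be a formal score for $\gamma$ with $a$ bounded. For some $M$ and all large $N$, there are a prior $\Pi_N$ on $\{P\in\mathcal P_N(M):\theta(P)=\theta_0+t\gamma\}$ and a probability density $\bar f_N\ge1/2$ with respect to $P_0$ such that*
$$
\|\bar f_N-1-tu\|_2=o(t),\qquad\Big\|\int P^{\otimes N}\,\Pi_N(dP)-(\bar f_NP_0)^{\otimes N}\Big\|_{\rm TV}\to0.
$$

**Lemma A.3.** *Fix $M$. For large $N$, each $P\in\mathcal P_N(M)$ has a unique $\theta(P)$. Uniformly over this set, $\theta(P)-\theta_0=\mathbb E_P\varphi^*+o(t)$.*

### A.1 Proof of Proposition 1

**Proof of (i).** The set is affine and contains $-\psi_{H_0}$. By the projection theorem, $\varphi^*$ exists and is unique, and each of its coordinates is orthogonal to every $\psi_h$ with $G_h=0$.

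For $h\in\mathcal C$ and normalized $H$, the instrument $h-HG_h^\top$ has zero Jacobian. Hence $\mathbb E[(\psi_h-G_h\psi_H)\varphi^{*\top}]=0$. Letting $-\psi_H\to\varphi^*$ gives the first identity in (4.2). That identity implies $\mathbb E[(\psi_H+\varphi^*)\varphi^{*\top}]=0$, which gives the second.

**Proof of (ii).** We have
$$
\|\psi_h\|_2^2+|G_h|^2\le C\,\mathbb E[B^2(|h(Z)|^2+|h_v(Z)|^2)].
$$
It suffices to show that $\mathbb H$ is dense in $\mathcal C$ for the seminorm on the right. Approximations to a normalized $H$ can then be renormalized by matrices tending to $I$.

Work with one coordinate. Suppose $q_0$ and $q_1$ are square integrable under $B^2dP_0$ and satisfy
$$
\mathbb E[B^2\{q_0h(Z)+q_1^\top\nabla_vh(Z)\}]=0\tag{A.2}
$$
for every $h$ in the reproducing kernel Hilbert space. As in (3.1), this gives
$$
\mathbb E[B^2(q_0+i\omega_v^\top q_1)e^{i\omega^\top Z}]=0
$$
for $\Lambda$-almost every $\omega=(\omega_x,\omega_v)$. Continuity and full support extend it to every $\omega$.

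Apply uniqueness of Fourier transforms in $\omega_x$, first for rational $\omega_v$, and then use continuity in $\omega_v$. For almost every $x$, we obtain
$$
\mathbb E[B^2\{q_0\phi(V)+q_1^\top\nabla\phi(V)\}\mid X=x]=0
$$
for all $\phi(v)=e^{i\omega_v^\top v}$. Fourier inversion extends this identity to smooth compactly supported $\phi$. Cutoffs, mollification and dominated convergence extend it to every bounded $\phi$ with bounded continuous gradient. Taking $\phi=h(x,\cdot)$ proves (A.2) on $\mathcal C$, and density follows. ∎

### A.2 Proof of Theorem 1

Work on the event that every $\hat\eta_\ell\in\mathcal H$. Note that $r_N\ge a_N+b_N\ge N^{-1/2}$.

**Step 1.** We control the estimated scores. On fold $\ell$, write $\dot\eta=(\hat\eta_\ell-\eta_0)(S)$, $\dot\Delta=(\hat\Delta_\ell-\Delta_0)(S)$ and $m_v=\partial_vm(W,\theta_0,V)$. Then $\hat\Psi_i(\theta_0)-\Psi_i=A_{1i}+A_{2i}$, where
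$$
A_1=(m_v-\Delta_0)\dot\eta+\dot\Delta\varepsilon,\qquad
A_2=m(W,\theta_0,V+\dot\eta)-m(W,\theta_0,V)-m_v\dot\eta-\dot\Delta\dot\eta.
$$
Given the training sample, the $A_{1i}$ are independent with mean zero and second moment $O_P(a_N^2+b_N^2)$. Also,
$$
\|A_2\|\le CB|\dot\eta|^2+\|\dot\Delta\|\,|\dot\eta|,
$$
so $\sum_i\|A_{2i}\|=O_P(\sqrt N\,r_N)$ by the conditional Markov inequality. Since $\sum_i\|A_{2i}\|^2\le(\sum_i\|A_{2i}\|)^2$, summing over folds gives
$$
\sqrt N\,\bar\Psi(\theta_0)=\frac1{\sqrt N}\sum_i\Psi_i+O_P(r_N),\qquad
\frac1N\sum_i\|\hat\Psi_i(\theta_0)-\Psi_i\|^2=O_P(r_N^2).\tag{A.3}
$$

**Step 2.** We prove (i). The derivative bounds on $m$ give, uniformly in $\theta$,
$$
\bar\Psi(\theta)-\bar\Psi(\theta_0)=\frac1N\sum_i\{m(W_i,\theta,V_i)-m(W_i,\theta_0,V_i)\}+O_P(a_N).
$$
The average converges uniformly to $\mathbb E\,m(W,\theta,V)$, by the law of large numbers and its $O_P(1)$ Lipschitz constant. Hence $\tilde\theta$ is consistent by (3.2).

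Likewise, $\partial_\theta\bar\Psi$ has an $O_P(1)$ Lipschitz constant and $\partial_\theta\bar\Psi(\theta_0)=G+O_P(a_N)$. The first-order condition therefore reads
$$
0=\{G+o_P(1)\}^\top\big[\bar\Psi(\theta_0)+\{G+o_P(1)\}(\tilde\theta-\theta_0)\big].
$$
Together with (A.3), this proves (i). It also follows that
$$
\|\hat G-G\|+\|\hat\Sigma-\Sigma\|=O_P(r_N),\qquad
\bar\Psi(\tilde\theta)-\hat G(\tilde\theta-\theta_0)=\bar\Psi(\theta_0)+O_P(N^{-1}).\tag{A.4}
$$
The bound on $\hat\Sigma$ uses the second part of (A.3) and the Cauchy–Schwarz inequality.

**Step 3.** We study the population weights. Let
$$
A=(\Sigma+\lambda)^{-1},\qquad\Omega_\lambda=(G^\top AG)^{-1},\qquad H_\lambda=AG\Omega_\lambda.
$$
Then $H_\lambda$ minimizes $\|\psi_H\|_2^2+\lambda\operatorname{tr}(H^\top H)$ over normalized $H\in\mathbb H^{d_\theta}$. By Proposition 1(ii), the minimum tends to $\|\varphi^*\|_2^2$ as $\lambda\to0$. By (4.2), the minimum equals
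$$
\|\varphi^*\|_2^2+\|\psi_{H_\lambda}+\varphi^*\|_2^2+\lambda\operatorname{tr}(H_\lambda^\top H_\lambda).
$$
The last two terms therefore vanish in the limit. Consequently,
$$
-\psi_{H_\lambda}\to\varphi^*\ \text{ in }L^2,\qquad\Omega_\lambda=H_\lambda^\top(\Sigma+\lambda)H_\lambda\to\Omega^*.\tag{A.5}
$$

**Step 4.** We compare the estimated and population weights at $\lambda=\lambda_N$. Put
$$
F=A^{1/2}G\Omega_\lambda^{1/2},\qquad\hat F=A^{1/2}\hat G\Omega_\lambda^{1/2},\qquad E=\{I+A^{1/2}(\hat\Sigma-\Sigma)A^{1/2}\}^{-1}.
$$
Then $F^\top F=I$ and $H_\lambda=A^{1/2}F\Omega_\lambda^{1/2}$. Since $\|A\|\le1/\lambda$, (A.4) gives $\|\hat F-F\|+\|E-I\|=O_P(r_N/\lambda)$.

With $\hat H=(\hat\Sigma+\lambda)^{-1}\hat G\hat\Omega$, direct substitution gives
$$
\hat\Omega=\Omega_\lambda^{1/2}(\hat F^\top E\hat F)^{-1}\Omega_\lambda^{1/2},\qquad
\hat H=A^{1/2}E\hat F(\hat F^\top E\hat F)^{-1}\Omega_\lambda^{1/2}.
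$$
Thus $\hat\Omega-\Omega_\lambda=o_P(1)$, $\|\hat H\|=O_P(\lambda^{-1/2})$ and $\|\hat H-H_\lambda\|=O_P(r_N\lambda^{-3/2})$. Because $\hat H^\top\hat G=I$, equations (A.3) and (A.4) yield
$$
\sqrt N(\hat\theta-\theta_0)=-\sqrt N\,\hat H^\top\{\bar\Psi(\tilde\theta)-\hat G(\tilde\theta-\theta_0)\}
=-\frac1{\sqrt N}\sum_i\psi_{H_\lambda}(W_i)+O_P(r_N\lambda^{-3/2}).
$$
Now (A.5) and the central limit theorem prove (ii). ∎

### A.3 Proof of Theorem 2

By Lemma A.1, $\mathbb E[\psi_h\xi_\rho\mid R]=h(Z)$. Hence $|G_h|\le C\|h(Z)\|_2\le C\|\psi_h\|_2$. Taking $h=H\gamma$ with $H$ normalized, and passing to the limit, gives $\gamma^\top\Omega^*\gamma\ge c|\gamma|^2$.

**Proof of (i).** Let $u_j$ be the $j$th coordinate of $(\Omega^*)^{-1}\varphi^*$. By (4.2), it is a formal score for the $j$th unit vector. Equation (A.1) says exactly that $a_j=\mathbb E[\varepsilon u_j\mid S]$ lies in $\mathcal A$, with $\mathcal Da_j=-\mathbb E[y\mid Z]$.

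By linearity, Assumption 5 supplies bounded approximations $a_j^{(n)}$. Put $d_n=a_j^{(n)}-a_j$ and
$$
u_j^{(n)}=u_j+\xi_T^\top d_n-\xi_\rho^\top\big\{\mathcal Dd_n+\mathbb E[(\rho_0\xi_T^\top+\rho_v)d_n\mid Z]\big\}.
$$
This modification preserves the zero mean, changes $a$ to $a_j^{(n)}$, and changes $\mathbb E[y\mid Z]$ by $-\mathcal Dd_n$. Thus (A.1) still holds. Also, $u_j^{(n)}\to u_j$ in $L^2$, so the vector $u^{(n)}$ has variance $J_n\to(\Omega^*)^{-1}$.

Fix a large $n$. Let $F_\vartheta$ have $P_0$-density proportional to $1+\tanh(\vartheta^\top u^{(n)})$. This density equals $1+\vartheta^\top u^{(n)}+o(|\vartheta|)$ in $L^2$. The family is therefore differentiable in quadratic mean at zero, with nonsingular information $J_n$.

For such a family, Theorem 8.11 of van der Vaart (1998) states that every estimator sequence and every bowl-shaped loss satisfy
$$
\sup_{\Gamma\text{ finite}}\liminf_N\max_{\gamma\in\Gamma}\mathbb E_{F_{t\gamma}}\mathcal L\big(\sqrt N\{\check\theta_N-\theta_0-t\gamma\}\big)\ge\int\mathcal L\,d\mathcal N(0,J_n^{-1}).
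$$

Apply Lemma A.2 to $\gamma^\top u^{(n)}$ for each $\gamma$ in a finite set $\Gamma$. The Hellinger distance between $\bar f_NP_0$ and $F_{t\gamma}$ is $o(t)$. Hence the mixture in that lemma is within $o(1)$ of $F_{t\gamma}^{\otimes N}$ in total variation.

For bounded $\mathcal L$ and large $M$, each risk in the last display is thus at most the maximal risk over $\mathcal P_N(M)$, plus $o(1)$. Letting $n\to\infty$ proves (i) for bounded losses. The general case follows by applying this to $\min(\mathcal L,k)$ and letting $k\to\infty$.

**Proof of (ii).** The likelihood ratio of $P_N^{\otimes N}$ to $P_0^{\otimes N}$ has second moment at most $(1+M^2/N)^N\le e^{M^2}$. Terms that are $o_P(1)$ under $P_0$ therefore remain so under $P_N$. This covers $\hat\Omega-\Omega^*$. By Theorem 1 and Lemma A.3, it also gives
$$
\sqrt N\{\hat\theta-\theta(P_N)\}=\frac1{\sqrt N}\sum_i\{\varphi^*(W_i)-\mathbb E_{P_N}\varphi^*\}+o_P(1).
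$$

Replace $\varphi^*$ by a bounded $\varphi$ with $\mathbb E\varphi=0$. The resulting sum converges to $\mathcal N(0,\operatorname{Var}\varphi)$ by the Lindeberg theorem. By the Cauchy–Schwarz inequality, the replacement error has $P_N$-expected norm at most $(e^{M^2/2}+M)\|\varphi-\varphi^*\|_2$. Letting $\varphi\to\varphi^*$ completes the proof. ∎

### A.4 Proof of Lemma 1

In case (a), the columns are already bounded. In case (b), $\mathcal D=0$ and truncation suffices. In cases (c) and (d), we approximate an arbitrary $a\in\mathcal A$. Note that $\mu$ is bounded by Assumption 4(b).

Let $f_X(v\mid x)$ be the density of $V$ given $X$, and define the matrix field
$$
j_a(x,v)=f_X(v\mid x)\,\mathbb E[\mu a^\top\mid Z=(x,v)].
$$
Let $\mathbb L=L^2(f_X^{-1}dv\,dP_X)$, whose elements vanish where $f_X=0$. Then $a\in\mathcal A$ if and only if the row-wise distributional divergence of $j_a$ in $v$ belongs to $\mathbb L$. In that case, $\mathcal Da=-f_X^{-1}\operatorname{div}j_a$.

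For a smooth probability density $k$ with compact support in an open ball $O$, define
$$
J_\epsilon q(v)=\int q\big((1+\epsilon)v-\epsilon z\big)k(z)\,dz.
$$
It satisfies $\operatorname{div}J_\epsilon q=(1+\epsilon)J_\epsilon\operatorname{div}q$. Also, $v$ is a convex combination of $z$ and $v'=(1+\epsilon)v-\epsilon z$.

**Case (c).** Because $X$ is part of $S$, we may approximate $a$, together with $\mathcal Da$, using indicators of sets of $x$ and smooth cutoffs in $V$. Every $f_X(\cdot\mid x)$ is bounded above, and is bounded below on some rational ball. By linearity, we may therefore assume that $j_a$ has bounded support in $v$. We may also assume that, for all relevant $x$, $f_X\le C$ everywhere and $f_X\ge c$ on a common ball $O$.

Quasi-concavity gives $f_X(v\mid x)\ge cf_X(v'\mid x)$. By Jensen's inequality, the operators $J_\epsilon$ are uniformly bounded on $\mathbb L$. They converge to the identity on functions supported where $f_X$ is bounded below, and hence on all of $\mathbb L$. Thus $J_\epsilon j_a$ and its divergence converge in $\mathbb L$ to $j_a$ and its divergence.

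For almost every $x$, the field $J_\epsilon j_a$ is bounded and has compact support in the interior of the convex set $\{f_X>0\}$. On that support, $f_X$ is bounded below. A further cutoff in $x$ therefore gives fields $j_n$ with $|j_n|\le C_nf_X$ and the same convergence.

Let $\bar a_n=a\mathbf 1\{|a|\le n\}$ and
$$
a^{(n)}=\bar a_n+f_X^{-1}(j_n-j_{\bar a_n})^\top\,\mathbb E[\mu\mu^\top\mid Z]^{-1}\mu.
$$
This is a bounded function of $S$, it converges to $a$ in $L^2$, and $j_{a^{(n)}}=j_n$.

**Case (d).** We use the commutator argument of Friedrichs (1944). Choose $O$ inside the convex support, and extend $a(U,\cdot)$ by zero. Then $J_\epsilon a(U,\cdot)$ has compact support inside that set, and $J_\epsilon a\to a$ in $L^2$.

With $w=\mu f$, we have $j_a(x,v)=\mathbb E[w(x,U,v)a(U,v)^\top\mid X=x]$. For fixed $(X,U)$, consider, entry by entry, the operator
$$
q\mapsto\nabla_v\{wJ_\epsilon q-J_\epsilon(wq)\}.
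$$
Because $w$ is Lipschitz, its integral kernel is bounded by $C\epsilon^{-d_V}\mathbf 1\{|v-v'|\le C\epsilon\}$. It is therefore uniformly bounded on $L^2(dv)$. It tends to zero on smooth compactly supported $q$, and hence on every $q\in L^2(dv)$.

Dominated convergence in $(X,U)$ now gives $\operatorname{div}j_{J_\epsilon a}-\operatorname{div}J_\epsilon j_a\to0$ in $\mathbb L$. Thus $\mathcal DJ_\epsilon a\to\mathcal Da$.

Finally, for fixed $\epsilon$, multiply $J_\epsilon a$ by $\mathbf 1\{\int|a(U,v)|^2dv\le n\}$. The result is bounded. As $n\to\infty$, it converges to $J_\epsilon a$ in $L^2$ together with its $v$-gradient, so its image under $\mathcal D$ converges too. ∎

### A.5 Proof of Lemma A.1

**Proof of (i).** Apply Assumption 4(c) to whichever of $\pm e$ gives a nonpositive conditional mean. This shows that $\operatorname{Var}(\zeta\mid R)\ge c_0^2I$.

Let $\bar\zeta$ be $\zeta\mathbf 1\{|\zeta|\le n\}$ minus its conditional mean given $R$. By the fourth-moment bound, $\mathbb E[\zeta\bar\zeta^\top\mid R]$ is within $C/n$ of $\operatorname{Var}(\zeta\mid R)$. For a large fixed $n$, it has a bounded inverse. Then
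$$
\xi^\top=\bar\zeta^\top\,\mathbb E[\zeta\bar\zeta^\top\mid R]^{-1}
$$
is bounded and conditionally centered, and $\mathbb E[\zeta\xi^\top\mid R]=I$. Take $\xi_\rho$ to be its first $d_\rho$ coordinates. The same construction with $(\varepsilon,S)$ in place of $(\zeta,R)$ gives $\xi_T$.

**Proof of (ii).** The function $b\mapsto\mathbb E[\log(1+e^{b^\top\tilde\zeta})\mid R]$ is strictly convex and at least $c_0|b|/2$. It has a unique measurable minimizer, which satisfies $|b|\le2\log2/c_0$.

At this minimizer, let $\omega$ be $(1+e^{-b^\top\tilde\zeta})^{-1}$ divided by its conditional mean. The first-order condition gives $\mathbb E[\omega\tilde\zeta\mid R]=0$. By Jensen's inequality, the divisor is at least $\frac12\exp(-|b|\,\mathbb E[|\tilde\zeta|\mid R])\ge c$. ∎

### A.6 Proof of Lemma A.2

Constants may depend on $u$ and $\gamma$, but not on $N$ or on the randomization below. We first build a joint law for $W$ and a grid-valued first stage. We then make that first stage a function of $S$ and correct the remaining error in the CMR.

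**Step 1. Rounding probabilities.** Let $\chi$ and $\pi$ be the tensor-product centered cardinal B-splines of orders four and six on $\mathbb R^{d_V}$. They are nonnegative and twice continuously differentiable, and their integer translates reproduce affine functions. The support of $\chi$ is $[-2,2]^{d_V}$, and $\pi$ is positive exactly on $(-3,3)^{d_V}$. Hence $\chi+|\nabla\chi|\le C\pi$.

Let $\tau=M_0t$. For $k\in\tau\mathbb Z^{d_V}$, put $\chi_k(v)=\chi((v-k)/\tau)$ and $\pi_k(v)=\pi((v-k)/\tau)$. From now on, evaluate these functions at $V$. Define
$$
p_k=p_k(S)=\pi_k+t\,\nabla\chi_k^\top a.
$$
Since $a$ is bounded, a large fixed $M_0$ ensures $p_k\ge\pi_k/2\ge c\chi_k$. The reproduction property and its derivative give
$$
\sum_kp_k=\sum_k\chi_k=1,\qquad\sum_k(k-V)\chi_k=0,\qquad\sum_k(k-V)p_k=ta.\tag{A.6}
$$
Moreover, $|k-V|\le Ct$ whenever $p_k>0$.

Set $z_k=p_k\mu+t\chi_ky$. The CMR gives $\mathbb E[\pi_k\mu\mid X]=0$. Apply (A.1) to $\chi_k(v)$ times an arbitrary bounded vector function of $x$. This gives $\mathbb E[\mu\nabla\chi_k^\top a+\chi_ky\mid X]=0$. Therefore
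$$
\mathbb E[z_k\mid X]=0,\qquad|z_k|\le p_kF,\qquad F:=C(1+|y|)\in L^2.\tag{A.7}
$$

**Step 2. The joint law.** Let $u_N$ be $u\mathbf 1\{|u|\le t^{-1/2}\}$ minus its mean. Define
$$
y_N=\mathbb E[\rho_0u_N+\rho_va+\rho_\theta\gamma\mid R],\qquad
\sigma_N=1+|u_N|+\mathbb E[u_N^2\mid R]^{1/2}+\mathbb E[u_N^2\mid S]^{1/2}.
$$
Then $u_N\to u$ and $y_N\to y$ in $L^2$. Also, $\|\sigma_N\|_2\le C$ and $\sigma_N\le Ct^{-1/2}$.

Where $p_k>0$, write $\varrho_k=\rho(W,\theta_0+t\gamma,k)$. For large $N$, Taylor's theorem gives
$$
\varrho_k-\rho_0=\rho_v(k-V)+t\rho_\theta\gamma+O(t^2B).\tag{A.8}
$$
Define, in order,
$$
\begin{aligned}
\alpha_k&=(k-V)\{p_k+t\chi_k\mathbb E[u_N\mid S]\}-t\chi_k\mathbb E[\varepsilon u_N\mid S],\\
n_k'&=p_k+t\chi_ku_N+\xi_T^\top\alpha_k,\\
\beta_k&=p_k\mu+t\chi_ky_N-\mathbb E[n_k'\varrho_k\mid R],\\
n_k&=n_k'+\xi_\rho^\top\beta_k.
\end{aligned}
$$
All four vanish where $p_k=0$. By Lemma A.1(i),
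$$
\mathbb E[n_k(T-k)\mid S]=0.\tag{A.9}
$$

We have $|\alpha_k|+|n_k'-p_k|\le Ctp_k\sigma_N$. By (A.8) and Assumption 4(b), the same bound holds for $|\beta_k|$. Thus
$$
|n_k-p_k|\le Ctp_k\sigma_N\le Ct^{1/2}p_k.\tag{A.10}
$$

Next we sum over $k$. By (A.6), $\sum_k\alpha_k=t\,\mathbb E[\varepsilon(u-u_N)\mid S]$, which is $o(t)$ in $L^2$. By (A.6), (A.8) and the bound on $n_k'-p_k$,
$$
\sum_kn_k'\varrho_k=\rho_0\Big(1+tu_N+\xi_T^\top\sum_k\alpha_k\Big)+t(\rho_va+\rho_\theta\gamma)+O(t^{3/2}B).
$$
Hence $\sum_k\beta_k=-\mathbb E[\rho_0\xi_T^\top\mid R]\sum_k\alpha_k+O(t^{3/2})$, which is also $o(t)$ in $L^2$.

It follows that $\bar f_N=\sum_kn_k$ satisfies $\|\bar f_N-1-tu\|_2=o(t)$. It has mean one, and $\bar f_N\ge1/2$ for large $N$ by (A.10).

Finally, $\mathbb E[\varrho_k\xi_\rho^\top\mid R]=I+O(t)$. The definition of $\beta_k$ therefore gives
$$
\big|\mathbb E[n_k\varrho_k\mid R]-z_k\big|\le p_kR_N,\qquad R_N:=C(t|y_N-y|+t^{3/2}),\qquad\|R_N\|_2=o(t).\tag{A.11}
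$$

**Step 3. A random first stage.** Hold $N$ fixed. Partition the space of $S$ into dyadic cubes of side $2^{-J}$, and attach an independent uniform variable to each cube. For each $s$, use the variable of its cube and the quantile transform to draw a grid point $\kappa(s)$ with probabilities $p_k(s)$. Values in different cubes are independent.

Write $\mathbb E_\kappa$ for expectation over this randomization. The expectation $\mathbb E$ holds $\kappa$ fixed, and a subscript $\kappa$ means evaluation at $k=\kappa(S)$. Let
$$
f_\kappa=n_\kappa/p_\kappa,\qquad e=\mathbb E[f_\kappa\varrho_\kappa\mid X,\kappa(S)],\qquad e'=\mathbb E[z_\kappa/p_\kappa\mid X,\kappa(S)].
$$
By (A.10), $1/2\le f_\kappa\le2$ and $\|f_\kappa-1\|_2\le Ct$. By (A.11), $\|e-e'\|_2\le\|R_N\|_2$.

We show that $e'$ vanishes as $J\to\infty$. We have
$$
\mathbb E|e'|=\sum_k\mathbb E|Y_k|,\qquad Y_k=\mathbb E[\mathbf 1\{\kappa(S)=k\}z_k/p_k\mid X].
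$$
By (A.7), $\mathbb E_\kappa Y_k=0$. Let $S'$ be a conditionally independent copy of $S$ given $X$. Independence across cubes gives
$$
\mathbb E_\kappa|Y_k|^2\le\mathbb E\big[F(X,S)F(X,S')\mathbf 1\{S,S'\text{ lie in the same cube}\}\mid X\big].
$$
By Assumption 4(a), the right side tends to zero almost surely.

Also, $\mathbb E_\kappa|Y_k|\le\mathbb E[p_kF\mid X]$, and the sum of these bounds over $k$ is integrable. Dominated convergence gives $\mathbb E_\kappa\mathbb E|e'|\to0$. For every $b>0$,
$$
\|e'\|_2^2\le b\,\mathbb E|e'|+\|F\|_2\,\|F\mathbf 1\{F>b\}\|_2.
$$
Hence $\|e'\|_2\to0$ in probability.

The same variance argument gives $\mathbb Ef_\kappa\to\mathbb E\bar f_N=1$ in probability. Therefore the event
$$
\mathcal E=\{\|e'\|_2\le t^2,\ |\mathbb Ef_\kappa-1|\le t^3\}
$$
has probability tending to one as $J\to\infty$. On $\mathcal E$, we have $\|e\|_2\le\|R_N\|_2+t^2=o(t)$.

**Step 4. Making the restriction exact.** Fix $\kappa\in\mathcal E$, and put $\Xi=\mathbb E[\varrho_\kappa\xi_\rho^\top\mid R]=I+O(t)$. Let $\tilde\zeta$ stack $\varrho_\kappa$ and
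$$
T^\circ-\mathbb E[f_\kappa T^\circ\mid R]\big/\mathbb E[f_\kappa\mid R].
$$
By (A.8) and (A.10), $\mathbb E[|\tilde\zeta-\zeta|\mid R]\le Ct^{1/2}$. Lemma A.1(ii) therefore supplies a weight $\omega$. For a small constant $c_1>0$, define
$$
f^\dagger=\begin{cases}f_\kappa-\xi_\rho^\top\Xi^{-1}e,&|e|\le c_1,\\[2pt]\mathbb E[f_\kappa\mid R]\,\omega,&|e|>c_1.\end{cases}
$$
Then $f^\dagger>0$ and $|f^\dagger-f_\kappa|\le C|e|$.

In both cases, $\mathbb E[f^\dagger\mid R]=\mathbb E[f_\kappa\mid R]$ and $\mathbb E[f^\dagger T\mid R]=\mathbb E[f_\kappa T\mid R]$. The two cases are determined by $(X,\kappa(S))$. In the first, the correction subtracts exactly $e$ from the conditional moment. In the second, $\mathbb E[\omega\varrho_\kappa\mid R]=0$. Together with (A.9), this gives
$$
\mathbb E[f^\dagger\{T-\kappa(S)\}\mid S]=0,\qquad\mathbb E[f^\dagger\varrho_\kappa\mid X,\kappa(S)]=0.
$$

Let $P_\kappa$ have density $f^\dagger/\mathbb Ef_\kappa$. It satisfies (1.1) exactly, with first stage $\kappa\in\mathcal H$ and parameter $\theta_0+t\gamma$. Its density is within $Ct$ of one in $L^2$, so $P_\kappa\in\mathcal P_N(M)$ for a fixed $M$. Let $\Pi_N$ be the law of $P_\kappa$ conditional on $\mathcal E$.

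**Step 5. The mixture.** Since $f_\kappa\ge1/2$, the Hellinger distance between $P_\kappa$ and $(f_\kappa/\mathbb Ef_\kappa)P_0$ is at most $C\|e\|_2=o(t)$. Also, $(\mathbb Ef_\kappa)^N=1+O(t)$. Hence
$$
\|P_\kappa^{\otimes N}-(f_\kappa P_0)^{\otimes N}\|_{\rm TV}\to0
$$
as $N\to\infty$, uniformly over $J$ and $\kappa\in\mathcal E$.

Whenever $S_1,\dots,S_N$ lie in distinct cubes,
$$
\mathbb E_\kappa\prod_if_\kappa(W_i)=\prod_i\bar f_N(W_i).
$$
For fixed $N$, both products are bounded by $2^N$. The probability of a shared cube and the probability of $\mathcal E^c$ both vanish as $J\to\infty$.

We can therefore choose $J=J_N$ so that the average of $(f_\kappa P_0)^{\otimes N}$ given $\mathcal E$ is within $1/N$ of $(\bar f_NP_0)^{\otimes N}$ in total variation. This proves the lemma. ∎

### A.7 Proof of Lemma A.3

Let $f=dP/dP_0$, $f_S=\mathbb E[f\mid S]$ and $\varsigma^2=\mathbb E[(f-1)^2\mid S]$, so that $\|\varsigma\|_2\le Mt$. Put
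$$
\dot\eta=(\eta_P-\eta_0)(S)=\mathbb E[\varepsilon f\mid S]/f_S,
$$
with the value zero where $f_S=0$.

On $\{\varsigma\le1/2\}$, we have $f_S\ge1/2$. There, Assumption 4(b) gives
$$
|\dot\eta|\le C\varsigma,\qquad\mathbb E[Bf\mid S]\le C,\qquad\|\mathbb E[(m_v-\Delta_0)f\mid S]\|\le C\varsigma.
$$
On $\{\varsigma>1/2\}$, two applications of the Cauchy–Schwarz inequality give $\mathbb E[Bf\mid S]^2\le Cf_S(1+\varsigma)$. The same bound holds with $|\varepsilon|$ in place of $B$. Hence $\mathbb E[Bf\mid S]\,|\dot\eta|\le C\varsigma^2$ on this set.

Combining the two cases yields
$$
\mathbb E_P[B|\dot\eta|]=O(t),\qquad
\mathbb E_P[B\min(|\dot\eta|,|\dot\eta|^2)]+\|\mathbb E_P[(m_v-\Delta_0)\dot\eta]\|=O(t^2).\tag{A.12}
$$

Let $\theta$ solve the CMR under $P$, so that $\mathbb E_P\,m(W,\theta,\eta_P(S))=0$. By (A.12) and $\|f-1\|_2\le Mt$, we get $\|\mathbb E\,m(W,\theta,V)\|=O(t)$. Then (3.2) gives $\theta-\theta_0=O(t)$.

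On an $O(t)$ neighborhood of $\theta_0$, we have $\mathbb E_P\,\partial_\theta m(W,\cdot,\eta_P(S))=G+O(t)$. Since $G$ is injective, the solution is unique for large $N$.

Now expand in $\theta$ and then in $v$. The Taylor remainder in $v$ is at most $CB\min(|\dot\eta|,|\dot\eta|^2)$. Using (A.12) and $\mathbb E_P[\varepsilon\mid S]=\dot\eta$, we obtain
$$
0=\mathbb E_P\Psi+G(\theta-\theta_0)+O(t^2).
$$
For any fixed normalized $H\in\mathbb H^{d_\theta}$, it follows that $\theta-\theta_0=-\mathbb E_P\psi_H+O(t^2)$. Finally,
$$
|\mathbb E_P(\psi_H+\varphi^*)|\le Mt\,\|\psi_H+\varphi^*\|_2.
$$
By Proposition 1(ii), the last norm can be made arbitrarily small. ∎
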